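# A short derivation of the Monte Carlo error in hierarchical Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population analyses of gravitational-wave catalogs replace the integrals in the likelihood with Monte Carlo sums. Heinzel and Vitale found the resulting bias and information loss, gave factors that cancel the leading bias, and showed that a threshold on the log-likelihood variance bounds their error statistic $\hat E$. We give a shorter proof of these results. The bias, its correction and the information loss all follow from one expansion of a ratio. The threshold bound follows from writing the log-likelihood covariance as a dot product, which also halves the bound on the precision statistic. In addition, we prove remainder estimates for the expansions under explicit regularity conditions.

## I. Introduction and summary of results

The likelihood of a gravitational-wave (GW) population contains one integral for each event and another for the selection efficiency. These are usually estimated by reweighting fixed sets of samples. The posterior $\hat p$ that an analyst obtains is therefore random, and one needs to know how far it lies from the true posterior $p$.

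Heinzel and Vitale [1] answer this question to leading order. Their paper has no numbered theorem, so we take its main theorem to consist of the four analytic results below, stated precisely in Sec. II.

1. **Bias:** Both the likelihood and the posterior have a computable leading bias. Only the mean and covariance of the relative likelihood error enter it.
2. **Correction:** A positive factor removes each bias. The factor only shifts that mean, so this result is a second application of the first. This observation replaces the long calculation in Appendix C of Ref. [1].
3. **Information loss:** The precision and accuracy statistics $\hat\Pi$ and $\hat A$ estimate the Kullback–Leibler (KL) divergences due to scatter and to bias. Their sum $\hat E$ estimates the total.
4. **Variance thresholds:** A bound on the log-likelihood variance bounds all three statistics. We attach a vector to each posterior sample, and $\hat\Pi$ becomes the mean squared distance of these vectors from their centroid, up to a constant.

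The recommended tolerance of 0.2 bits and the simulation studies in Ref. [1] are empirical, and we do not revisit them.

Farr [2] studied the accuracy required of the selection integral, and Essick and Farr [3] introduced the covariance of the log-likelihood across hyperparameters. The variance threshold is due to Talbot and Golomb [4]. The corrections and statistics treated here are those of Ref. [1]. Our ratio expansion is the short calculation in its Eq. (27), and we expand the KL divergence as it does. What we add is that this calculation already covers the general likelihood and both corrections, together with the geometric proof of the bounds.

The tools are classical. They are the delta method for moments [5], the expansion of a ratio estimator [6], and the representation of a covariance as an inner product. That an estimated bias can replace the true one at leading order is the principle of Taylor-series bias reduction [7, 8]. Exponential variance penalties appear in Ceperley and Dewing [9]. Related corrections with errors of order $M^{-2}$ in the sample size $M$ are known for pseudo-marginal samplers [10, 11], where the likelihood is averaged before it is normalized. Lie, Sullivan and Teckentrup [12] give general Hellinger bounds for posteriors with random likelihoods.

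Section II fixes notation and Sec. III gives the rule for averaging an expansion. Section IV proves results 1 and 2, and Sec. V proves results 3 and 4. An example follows in Sec. VI. Angle brackets are averages over Monte Carlo realizations. Unless stated otherwise, an overline and "var" are the mean and variance over the hyperparameters $\Lambda\sim p$.

## II. Population likelihoods and error statistics

Consider finitely many Monte Carlo integrals, the $j$th with weights $W_{ij}(\Lambda)$, $1\le i\le M_j$. The weights are independent random functions, identically distributed for fixed $j$. Put $M=\min_jM_j\ge2$ and

$$
\hat X_j=\frac1{M_j}\sum_iW_{ij},\qquad X_j=\langle\hat X_j\rangle,\qquad \mathcal L=g(X),\qquad \hat{\mathcal L}=g(\hat X). \tag{1}
$$

Here $g$ is positive and smooth, and may depend explicitly on $\Lambda$. For a prior $\pi$, the posteriors are $p\propto\pi\mathcal L$ and $\hat p\propto\pi\hat{\mathcal L}$. In the GW problem $X_0=\xi$ is the selection efficiency and $X_1,\dots,X_{N_{\rm obs}}$ are the single-event integrals. The rate-marginalized and rate-explicit likelihoods are

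$$
g=X_0^{-N_{\rm obs}}\prod_{j\ge1}X_j\qquad\text{and}\qquad g=N^{N_{\rm obs}}e^{-NX_0}\prod_{j\ge1}X_j, \tag{2}
$$

where the expected number of sources $N$ is counted among the hyperparameters.

Let $C_{jk}(\Lambda,\Lambda')$ be the covariance of $\hat X_j(\Lambda)$ and $\hat X_k(\Lambda')$, which vanishes for $j\ne k$. With a prime denoting evaluation at $\Lambda'$, define

$$
\ell(\Lambda)=\sum_{j,k}\frac{\partial_j\partial_kg}{2g}\,C_{jk}(\Lambda,\Lambda),\qquad
C(\Lambda,\Lambda')=\sum_{j,k}(\partial_j\ln g)(\partial_k\ln g)'\,C_{jk}(\Lambda,\Lambda'). \tag{3}
$$

The log-likelihood variance is $\sigma^2(\Lambda)=C(\Lambda,\Lambda)$. The bias function, precision and accuracy are

$$
b=\ell-\int C\,p'\,d\Lambda',\qquad
\Pi=\frac{\overline{\sigma^2}-\iint C\,p\,p'\,d\Lambda\,d\Lambda'}{2\ln2},\qquad
A=\frac{\operatorname{var}(b)}{2\ln2}. \tag{4}
$$

The estimators $\hat\ell,\hat C,\hat\sigma^2,\hat b,\hat\Pi,\hat A$ come from replacing $X$ by $\hat X$, $p$ by $\hat p$, and $C_{jj}$ by

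$$
\hat C_{jj}=\frac{\sum_i(W_{ij}-\hat X_j)(W'_{ij}-\hat X'_j)}{M_j(M_j-1)}=\frac{\hat Y_j-\hat X_j\hat X_j'}{M_j-1},\qquad \hat Y_j=\frac1{M_j}\sum_iW_{ij}W'_{ij}. \tag{5}
$$

The error statistic is $\hat E=\hat\Pi+\hat A$. In the *sampled* form of the statistics, integrals over $\hat p$ become averages over $N_{\rm samp}\ge2$ points, and $\hat A$ is multiplied by Bessel's factor $\beta=N_{\rm samp}/(N_{\rm samp}-1)$. We write $\mathrm{KL}(q_1|q_2)=\int q_1\log_2(q_1/q_2)\,d\Lambda$.

**Theorem** (Heinzel and Vitale [1], with a sharper bound on $\hat\Pi$).

1. The biases are
$$\langle\hat{\mathcal L}\rangle=\mathcal L\,[1+\ell+O(M^{-2})],\qquad \langle\hat p\rangle=p\,[1+b-\bar b+O(M^{-2})].$$

2. The corrected likelihood $\hat{\mathcal L}e^{-\hat\ell}$ has mean $\mathcal L\,[1+O(M^{-2})]$. The corrected posterior $\hat p_C\propto\hat p\,e^{-\hat b}$ has mean $p\,[1+O(M^{-2})]$.

3. The information losses are
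$$\langle\mathrm{KL}(\langle\hat p\rangle|\hat p)\rangle=\Pi+O(M^{-2}),\qquad \mathrm{KL}(p|\langle\hat p\rangle)=A+O(M^{-3}),$$
$$\langle\mathrm{KL}(p|\hat p)\rangle=\Pi+A+O(M^{-2}).$$
Moreover, $\langle\hat\Pi\rangle=\Pi+O(M^{-2})$ and $\langle\hat A\rangle=A+O(M^{-3})$.

4. One always has $|\hat C(\Lambda,\Lambda')|\le\hat\sigma(\Lambda)\hat\sigma(\Lambda')$. For either likelihood in Eq. (2), if $\hat\sigma^2\le\sigma_{\rm MAX}^2$ at every sample, the sampled statistics obey
$$\hat\Pi\le\frac{\sigma_{\rm MAX}^2}{2\ln2},\qquad \hat A\le\frac{\sigma_{\rm MAX}^4}{2\ln2},\qquad \hat E\le\frac{\sigma_{\rm MAX}^2+\sigma_{\rm MAX}^4}{2\ln2}.$$
These inequalities also hold without hats, with the threshold imposed on the support of $p$.

The statements about posteriors remain true when $\hat p$ is built from the corrected likelihood, provided $\ell$ and $\hat\ell$ are dropped from $b$ and $\hat b$.

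Result 4 is exact and holds for every realization on which the statistics are defined. Results 1–3 are derived in Ref. [1] as formal Taylor expansions. Our computation of their coefficients likewise needs only that the derivatives and moments involved exist. The remainder bounds hold under the conditions of Appendix A, with averages conditioned on an event of probability $1-O(M^{-2})$. Some such restriction is necessary, because $\hat\xi=0$ whenever all injections are missed.

## III. Averaging functions of Monte Carlo integrals

Let $\Delta$ collect the zero-mean errors $\Delta_j=\hat X_j-X_j$ and $\hat Y_j-\langle\hat Y_j\rangle$. Count $\Delta$ as order one and $1/M$ as order two, and sort the Taylor expansion of any quantity as $F=F_0+F_1+F_2+\cdots$. The term $F_1$ averages to zero, so

$$
\langle F\rangle=F_0+\langle F_2\rangle+O(M^{-2}),\qquad \langle F_2\rangle=O(M^{-1}). \tag{6}
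$$

This is the delta method, and Appendix A proves its remainder. Terms of order three and higher can thus be ignored, and we denote them by dots.

By Eq. (5), the order-zero term of $M_j\hat C_{jj}$ is $\langle\hat Y_j\rangle-X_jX_j'=M_jC_{jj}$. The order-zero terms of $\hat X$ and $\hat p$ are $X$ and $p$. Each of the following estimators therefore begins, at order two, with the quantity it estimates:

$$
\hat\ell=\ell+\cdots,\qquad \hat C=C+\cdots,\qquad \hat b=b+\cdots. \tag{7}
$$

## IV. Bias in the likelihood and the posterior

### A. Leading bias

The relative error $\delta=\hat{\mathcal L}/\mathcal L-1$ has terms $\delta_1=\sum_j(\partial_j\ln g)\Delta_j$ and $\delta_2=\sum_{j,k}(\partial_j\partial_kg)\Delta_j\Delta_k/(2g)$. The definitions in Eq. (3) thus say that

$$
\langle\delta_2\rangle=\ell,\qquad \langle\delta_1\delta_1'\rangle=C. \tag{8}
$$

Normalization gives $\hat p/p=(1+\delta)/(1+\bar\delta)$. The relative error of the posterior is then

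$$
r=\frac{\hat p}{p}-1=\frac{\delta-\bar\delta}{1+\bar\delta}=(\delta_1-\bar\delta_1)+(f-\bar f)+\cdots,\qquad f=\delta_2-\delta_1\bar\delta_1. \tag{9}
$$

Equation (8) gives $\langle f\rangle=b$. Applying Eq. (6) to $\delta$ and to $r$ proves result 1. (The constant $\bar b$ is printed without its weight $p$ in Eq. (28) of Ref. [1]. Normalization requires that weight.)

Independence played no part in Eqs. (8) and (9). They also give the leading bias for an arbitrary unbiased $\hat X$ with correlated components, the setting of Appendix B of Ref. [1].

### B. Correction factors

Let $\hat c$ be either $\hat\ell$ or $\hat b$. By Eq. (7), $e^{-\hat c}=1-c+\cdots$, where $c$ is nonrandom and of order two. Hence

$$
\frac{\hat{\mathcal L}\,e^{-\hat c}}{\mathcal L}=1+\delta_1+(\delta_2-c)+\cdots. \tag{10}
$$

This estimator satisfies Eq. (8) with the same $C$ and with $\ell-c$ in place of $\ell$. Section IV A therefore applies to it with

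$$
\ell\mapsto\ell-c,\qquad b\mapsto b-c .
$$

The choice $c=\ell$ removes the likelihood bias, and the choice $c=b$ removes the posterior bias. This proves result 2. It also shows that working with the corrected likelihood amounts to setting $\ell=0$.

## V. Information loss and variance thresholds

### A. Information loss

For normalized densities $p(1+t)$ and $p(1+u)$ we have $\bar t=\bar u=0$, so

$$
\ln2\;\mathrm{KL}\big(p(1+t)\,\big|\,p(1+u)\big)=\overline{(1+t)\ln\frac{1+t}{1+u}+u-t}=\tfrac12\,\overline{(u-t)^2}+\cdots, \tag{11}
$$

where the omitted terms are at least cubic in $t$ and $u$.

First take $u=r$, with $t=0$ or $t=\langle r\rangle$. Since $\langle r\rangle=O(M^{-1})$ is of order two, Eq. (11) begins in both cases with $\frac12\operatorname{var}(\delta_1)$. By Eq. (8), this has mean $\Pi\ln2$. Both averaged divergences are thus $\Pi+O(M^{-2})$. Adding $A=O(M^{-2})$ does not change that statement.

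Next take $t=0$ and $u=\langle r\rangle=b-\bar b+O(M^{-2})$. This gives $\mathrm{KL}(p|\langle\hat p\rangle)=A+O(M^{-3})$.

Finally, Eq. (7) shows that $M\hat\Pi$ and $M^2\hat A$ have order-zero terms $M\Pi$ and $M^2A$. Applying Eq. (6) to them completes result 3.

### B. Thresholding on the variance

Attach to each $\Lambda$ the vector $v(\Lambda)$ with one component for each weight,

$$
v_{ij}=\partial_j\ln g(\hat X)\,\frac{W_{ij}-\hat X_j}{\sqrt{M_j(M_j-1)}}.
$$

By Eqs. (3) and (5),

$$
\hat C(\Lambda,\Lambda')=v\cdot v',\qquad \hat\sigma=|v|, \tag{12}
$$

and $|\hat C|\le\hat\sigma\hat\sigma'$ is immediate.

In this subsection, overlines and var refer to the uniform distribution on the $N_{\rm samp}$ points. Put $s=\overline{\hat\sigma^2}\le\sigma^2_{\rm MAX}$. The precision statistic is

$$
V\equiv2\ln2\;\hat\Pi=s-|\bar v|^2=\overline{|v-\bar v|^2}, \tag{13}
$$

so $0\le V\le s$. This is the bound on $\hat\Pi$.

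The covariance term in $\hat b$ is $v\cdot\bar v$, which differs from its mean by $(v-\bar v)\cdot\bar v$. Therefore

$$
\operatorname{var}(v\cdot\bar v)\le V|\bar v|^2=V(s-V)\le s^2/4. \tag{14}
$$

Since $\beta\le2$, this proves the bound on $\hat A$ for the corrected likelihood, whatever $g$ is.

For the uncorrected likelihoods of Eq. (2), $\hat b$ also contains $\hat\ell=\kappa|x|^2$, where $x$ is the $j=0$ block of $v$. Here $\kappa=(N_{\rm obs}+1)/(2N_{\rm obs})$ in the rate-marginalized case and $\kappa=1/2$ in the rate-explicit case. Thus $\hat\ell$ lies in $[0,\kappa\sigma^2_{\rm MAX}]$, and its standard deviation is at most half the length of that interval. The triangle inequality for standard deviations gives

$$
\operatorname{var}(\hat b)\le\Big(\frac{1+\kappa}{2}\Big)^2\sigma_{\rm MAX}^4\le\sigma^4_{\rm MAX}. \tag{15}
$$

For $N_{\rm obs}\ge2$ and $N_{\rm samp}\ge5$ the first inequality absorbs Bessel's factor, because $\frac54(\frac78)^2<1$. Appendix B covers a single event or fewer than five samples.

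For the statements without hats, take $v=\delta_1$ with inner product $\langle\delta_1\delta_1'\rangle$, average over $p$, and set $\beta=1$. Equations (12)–(15) apply unchanged. This proves result 4. ∎

For the corrected likelihood, Eqs. (13) and (14) give a little more. If $\beta s\le1$, then

$$
\hat E\le\frac{V+\beta V(s-V)}{2\ln2}\le\frac{s}{2\ln2}, \tag{16}
$$

with equality when $\bar v=0$. In particular, a *mean* log-likelihood variance of at most $0.277$ guarantees $\hat E\le0.2$ bits.

## VI. Example with log-normal scatter

The constant in Eq. (16) also appears without any expansion in the log-normal model that Ref. [1] uses to illustrate posterior bias. Suppose $R=\hat{\mathcal L}/\mathcal L$ has mean one, and $\ln R(\Lambda)$ is normal with variance $\tau^2(\Lambda)$, where $\overline{\tau^2}<\infty$. Then $\langle\ln R\rangle=-\tau^2/2$, while Jensen's inequality gives $\langle\ln\bar R\rangle\le\ln\langle\bar R\rangle=0$. Hence

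$$
\langle\mathrm{KL}(p|\hat p)\rangle=\frac{\langle\ln\bar R\rangle-\overline{\langle\ln R\rangle}}{\ln2}\le\frac{\overline{\tau^2}}{2\ln2}
$$

at every noise level and for any correlation across $\Lambda$.

## VII. Conclusion

Two observations shorten the analysis of Ref. [1]. First, a correction factor begins at second order with a nonrandom term. Equation (10) then replaces the weight-by-weight expansion, the derivatives of the sample covariance and the eight-term cancellation in the original proof. Second, the log-likelihood covariance is a dot product. This replaces the chain of inequalities in its Appendix D, and it lowers the bound on $\hat\Pi$ from $\sigma^2_{\rm MAX}/\ln2$ to $\sigma^2_{\rm MAX}/(2\ln2)$.

The scope is that of the original results. The expansions concern a fixed model and catalog, and a variance cut gives no control over the posterior mass that it removes.

## Appendix A: Remainder in the averaging rule

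Let $\|\Delta\|$ be the supremum of the absolute values of all components of $\Delta$ over $\Lambda$ and $\Lambda'$. We take such suprema to be measurable and assume the following.

- **(H1)** For some $\rho>0$, the derivatives of orders one to six of $z\mapsto\ln g(X(\Lambda)+z)$ are bounded on $\max_j|z_j|\le\rho$, uniformly in $\Lambda$.
- **(H2)** $\langle\sup_\Lambda|W_{ij}|^6\rangle<\infty$ and $\langle\|\Delta\|^4\rangle=O(M^{-2})$.

In the GW problem we may divide each weight by $X_j(\Lambda)$ and absorb this factor into $g$, which changes nothing in the theorem. Then (H1) holds with $\rho=1/2$, provided $N\xi$ is bounded in the rate-explicit case.

Condition (H2) is the usual Monte Carlo convergence rate, made uniform in $\Lambda$. It holds on a finite grid if the weights have eight moments. It holds on a $d$-dimensional box if their Sobolev norm of some integer order above $d$ has eight moments. In both cases $\|\Delta\|$ is dominated by a Hilbert norm. For independent, identically distributed, centered vectors in a Hilbert space, expanding the fourth power gives $\langle|\sum_{i=1}^m\zeta_i|^4\rangle\le3m^2\langle|\zeta_1|^4\rangle$.

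Let $G$ be the event $\|\Delta\|\le\rho$. We prove Eq. (6) with $\langle F\rangle$ conditioned on $G$ and $\langle F_2\rangle$ unconditioned.

Put $\eta=\|\Delta\|+M^{-1/2}$, so that $\langle\eta^4\rangle=O(M^{-2})$. Call $F$ *regular* if on $G$, uniformly in the hyperparameters,

$$
F=F_0+F_1+F_2+F_3+O(\eta^4).
$$

Here $F_k$ is a sum of terms $M^{-n}T[\Delta,\dots,\Delta]$, with $T$ a nonrandom $(k-2n)$-linear form built from point evaluations and integrals against $p$. The forms may depend on the $M_j$ but must be uniformly bounded.

Since $\eta$ is bounded on $G$, sums, products and $p$-integrals of regular quantities are regular. By Taylor's theorem so is $\varphi(F)$, if $\varphi$ and its first four derivatives are bounded on a convex set containing the values of $F$ and $F_0$. By (H1), $\ln(\hat{\mathcal L}/\mathcal L)$ and the first two derivatives of $\ln g$ at $\hat X$ are regular. So is $M\hat C_{jj}$, by Eq. (5). Every quantity to which we applied Eq. (6) is built from these by the operations just listed, with logarithms and reciprocals taken only of quantities bounded away from zero. All of them are therefore regular.

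Outside $G$ we have $\eta>\rho$, so each $F_k$ is itself $O(\eta^4)$ there. Thus $F\mathbf 1_G=F_0+\dots+F_3+O(\eta^4)$ for every realization.

Terms linear in $\Delta$ have mean zero, which disposes of $F_1$ and of the part of $F_3$ proportional to $M^{-1}$. For the cubic part, write $\Delta=\sum_{i,j}\zeta_{ij}$ as a sum of independent centered contributions, one for each weight. Any term in which some $\zeta_{ij}$ occurs exactly once has mean zero, so (H2) gives

$$
\langle T[\Delta,\Delta,\Delta]\rangle=\sum_{i,j}\langle T[\zeta_{ij},\zeta_{ij},\zeta_{ij}]\rangle=O\Big(\sum_jM_j\cdot M_j^{-3}\Big)=O(M^{-2}).
$$

Hence $\langle F\mathbf 1_G\rangle=F_0+\langle F_2\rangle+O(M^{-2})$, with $\langle F_2\rangle=O(\langle\eta^2\rangle)=O(M^{-1})$. The case $F=1$ gives $\Pr(G)=1-O(M^{-2})$, and dividing by this proves Eq. (6). If $F$ is uniformly bounded over all realizations, the conditioning can be dropped.

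Two variants in Ref. [1] are also covered. For an arbitrary unbiased $\hat X$ satisfying (H1), take $\eta=\|\hat X-X\|$ and stop the argument one order earlier. Result 1 then holds with remainder $O(\langle\eta^3\rangle)$ as $\langle\eta^3\rangle\to0$.

If the integral in $\hat b$ is evaluated with finitely many draws from $\hat p$, then $\hat b$ changes on $G$ by some $e=O(M^{-1})$ whose mean, given the weights, is zero. This multiplies $\hat p_C$ by $1-e+\int e\,\hat p_C\,d\Lambda+O(M^{-2})$. That factor has conditional mean $1+O(M^{-2})$, so result 2 is unaffected.

## Appendix B: Bessel's factor in the remaining cases

Use the notation of Sec. V B, rescale so that $\sigma_{\rm MAX}=1$, and write $v=(x,y)$. We need $\beta\operatorname{var}(\hat b)\le1$ for $\hat b=\kappa|x|^2-v\cdot\bar v$ and $0\le\kappa\le1$. The variance is convex in $\kappa$, and Eq. (14) settles $\kappa=0$. It remains to treat $\kappa=1$, for which

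$$
\hat b=x\cdot(x-\bar x)-y\cdot\bar y.
$$

Let $\alpha=\overline{|x-\bar x|^2}$. The first term has mean $\alpha$ and mean square at most $\alpha$. By Eq. (14) applied to $y$, the second has standard deviation at most $\overline{|y|^2}/2\le(1-\alpha)/2$. Using $\sqrt{\alpha(1-\alpha)}\le\frac45\alpha+\frac5{16}(1-\alpha)$, we get

$$
\sqrt{\operatorname{var}(\hat b)}\le\sqrt{\alpha(1-\alpha)}+\frac{1-\alpha}2\le\frac{13}{16}.
$$

This suffices for $N_{\rm samp}\ge3$, since $\frac32(\frac{13}{16})^2<1$. For $N_{\rm samp}=2$,

$$
\hat b_1-\hat b_2=\tfrac12(|x_1|^2-|y_1|^2)-\tfrac12(|x_2|^2-|y_2|^2)\in[-1,1],
$$

so $\beta\operatorname{var}(\hat b)=\frac12(\hat b_1-\hat b_2)^2\le\frac12$.

## References

[1] J. Heinzel and S. Vitale, *When (not) to trust Monte Carlo approximations for hierarchical Bayesian inference*, arXiv:2509.07221 (2025).

[2] W. M. Farr, *Accuracy requirements for empirically-measured selection functions*, Res. Notes AAS **3**, 66 (2019).

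[3] R. Essick and W. M. Farr, *Precision requirements for Monte Carlo sums within hierarchical Bayesian inference*, arXiv:2204.00461 (2022).

[4] C. Talbot and J. Golomb, *Growing pains: understanding the impact of likelihood uncertainty on hierarchical Bayesian inference for gravitational-wave astronomy*, Mon. Not. R. Astron. Soc. **526**, 3495 (2023).

[5] H. Cramér, *Mathematical Methods of Statistics* (Princeton University Press, 1946), Sec. 27.7.

[6] M. Tin, *Comparison of some ratio estimators*, J. Am. Stat. Assoc. **60**, 294 (1965).

[7] C. S. Withers, *Bias reduction by Taylor series*, Commun. Stat. Theory Methods **16**, 2369 (1987).

[8] C. S. Withers and S. Nadarajah, *Nonparametric estimates of low bias*, REVSTAT **10**, 229 (2012).

[9] D. M. Ceperley and M. Dewing, *The penalty method for random walks with uncertain energies*, J. Chem. Phys. **110**, 9812 (1999).

[10] M. Quiroz, R. Kohn, M. Villani and M.-N. Tran, *Speeding up MCMC by efficient data subsampling*, J. Am. Stat. Assoc. **114**, 831 (2019).

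[11] Y. Lu, J. E. Lee and G. K. Nicholls, *Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference*, arXiv:2608.16573 (2026).

[12] H. C. Lie, T. J. Sullivan and A. L. Teckentrup, *Random forward models and log-likelihoods in Bayesian inverse problems*, arXiv:1712.05717 (2017).
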